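# A Short Proof of Asymptotic Optimality for Average Treatment Effect Estimation in A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sequential A/B test that must return a confidence interval (CI) of width at most $\epsilon$ which misses the average treatment effect (ATE) with probability at most $\delta$. Deep, Bassamboo and Juneja (2024) bounded its expected sample size from below through a non-convex max-min problem. They showed that a plug-in policy attains the bound as $\delta\to0$, and that the optimal assignment tends to Neyman's allocation as $\epsilon\to0$. We give a short, self-contained proof of all three statements. A two-point formula eliminates the interval from the max-min problem. It gives the lower bound, the continuity needed for the plug-in policy, and a scalar form of the stopping rule. The Neyman limit follows from a factorization of the objective, with no optimality conditions. The proof also dispenses with the stability assumption in the lower bound and makes the admissible range of $\epsilon$ explicit.

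## 1. Introduction

A sequential A/B test gives each arriving individual one of two treatments and records the outcome. Often the experimenter wants to know how far apart the treatments are. The target is then the ATE, and a natural requirement is a CI of width at most $\epsilon$ with error probability at most $\delta$. How many individuals does this take, and how should they be divided between the treatments?

Deep, Bassamboo & Juneja (2024), henceforth DBJ, answered these questions for single-parameter exponential families. Their main result has three parts, expressed through the value $\ell^*$ of a max-min problem.

1. Every stable policy needs at least $(1+o(1))\log(1/\delta)/\ell^*$ samples on average (their Theorem 4.2).
2. Under a quasi-concavity assumption, a plug-in policy $\mathfrak P_1$ attains this bound (their Theorem 4.7).
3. As $\epsilon\to0$, we have $\ell^*\sim\epsilon^2/(8(\sigma_A+\sigma_B)^2)$, where $\sigma_A,\sigma_B$ are the standard deviations of the outcomes. The optimal CI becomes symmetric, and the optimal share of treatment A tends to $\sigma_A/(\sigma_A+\sigma_B)$ (their Theorem 5.3). A cheaper policy $\mathfrak P_2$ is therefore optimal in this limit (their Theorem 6.1).

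We prove all three parts, for the same policies and under the same or weaker hypotheses. The proof rests on three observations.

First, *a set of reals fits in a closed interval of length $\epsilon$ exactly when no two of its points are more than $\epsilon$ apart.* This turns the supremum over intervals into an infimum over pairs of environments. Every CI is wrong for one member of each pair, which gives the lower bound. The objective is now both a supremum and an infimum of continuous functions, so it is continuous.

Second, *the assignment rule does not depend on $\delta$.* It settles after a single random time of finite mean. Adding a deterministic number to this time bounds the stopping time, which gives the almost sure and the expected upper bounds together.

Third, *for small $\epsilon$ the objective factorizes.* Up to a uniform relative error, it is a function of the assignment fraction times a function of the position of the interval. Each factor has an evident maximizer.

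In comparison, DBJ prove part 3 using the implicit function and envelope theorems, a KKT system, and a three-case analysis of subsequential limits. Their proof of part 2 uses Berge's theorem, imported tracking lemmas, convergence of the CI endpoints, and a separate second-moment estimate. We need none of these steps. Our outside tools are textbook facts, chiefly Ville's inequality and the continuity of finite concave functions.

We also prove the accompanying coverage guarantee, whose statement needs one correction. The constant $c_1$ in the stopping threshold must in general grow slowly with $1/\delta$ (Remark 4.8). Parts 1–3 are unaffected, and we prove them for both constant and slowly growing $c_1$.

**Organization of the paper.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats the lower bound and $\mathfrak P_1$, Section 5 the limit $\epsilon\to0$, and Section 6 the policy $\mathfrak P_2$. Section 7 records limitations. The proofs are in Appendices A–C. Appendix D contains a counterexample that the proofs do not use.

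## 2. Related literature

Three lines of work bear on our argument.

**Fixed-precision estimation in bandits:** The problem, the policies and the main statements are due to DBJ, as is the use of a local quadratic approximation of the divergence. The limiting allocation is that of Neyman (1934). The closest later work is Poiani et al. (2026), who extend the multiple-answer theory of Degenne & Koolen (2019) to infinite answer sets. For sub-Gaussian families with means in a compact interval, they already obtain the lower bound without stability, along with optimal tracking algorithms. Their route is a general theory of answer correspondences. Ours exploits that the ATE is a scalar, and needs neither restriction. Osogami et al. (2025) study estimation of the largest mean, and Degenne & Serré (2026) treat identification with countably many answers in general models.

**Two-point lower bounds:** The larger of two divergences from an intermediate distribution appears in the sequential bound of Hoeffding (1960). Describing the difficulty of estimating a scalar by a hardest pair is the idea behind the modulus of continuity of Donoho & Liu (1991). Lemma 4.1 is an exact identity of this kind for the DBJ problem. Our change of measure is that of Lai & Robbins (1985), split according to the reported answer as in Garivier & Kaufmann (2021).

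**Tracking and stopping:** The assignment rule is the D-tracking rule of Garivier & Kaufmann (2016), and Lemma A.1 is a two-armed version of their tracking lemma. We borrow the device of an integrable settling time from the analysis of top-two algorithms (Qin et al., 2017). Continuity of the divergence to a fixed set of alternatives is known from Degenne & Koolen (2019). Our coverage proof is a standard peeling argument, as in Magureanu et al. (2014). Sharper thresholds are given by Kaufmann & Koolen (2021).

## 3. Model

Outcomes come from a regular canonical exponential family (Cappé et al., 2013). Thus $dp_\theta/d\xi=e^{\theta x-b(\theta)}$, the natural parameter space is open, and $b$ is strictly convex. The means fill an open interval $\mathcal I$ of length $R\le\infty$. Let $\theta(x)$ and $\sigma(x)>0$ be the parameter and standard deviation at mean $x$. Both are smooth. With $b^*$ the convex conjugate of $b$, the KL divergence is

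$$d(m,x)=b^*(m)-m\,\theta(x)+b(\theta(x))=\int_m^x\frac{u-m}{\sigma^2(u)}\,du. \tag{1}$$

It increases strictly as $x$ moves away from $m\in\mathcal I$, and tends to infinity at both ends of $\mathcal I$. A sample mean can equal an endpoint of $\mathcal I$ if that endpoint is an atom. For such $m$, the first expression in (1) defines $d$. It is finite and equals the limit from inside.

An *environment* is a pair of means $x=(x_A,x_B)\in\mathcal I^2$, with ATE $g(x)=x_A-x_B$. The true environment is $\mu$, and $\Delta=g(\mu)$. At time $n$, a policy chooses $U_n\in\{A,B\}$ from the past and observes $X_n$. Let $N_k(n)$ and $\hat\mu_k(n)$ be the count and sample mean of treatment $k$, and put $w_n=N_A(n)/n$. At a stopping time $\tau=\tau_\delta$, the policy reports an interval $C_\tau$.

We realize the successive outcomes of the two treatments as two independent i.i.d. sequences (Lattimore & Szepesvári, 2020, Section 4.6). We write $\bar X_{k,i}$ for the mean of the first $i$ outcomes of treatment $k$.

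**Definition 3.1.** A policy has the *$(\epsilon,\delta)$-coverage guarantee* if $C_\tau$ has width at most $\epsilon$ and $\mathbb P_x(\tau<\infty,\ g(x)\notin C_\tau)\le\delta$ for every environment $x$. It is *stable* if the endpoints of $C_\tau$ converge in probability to constants as $\delta\to0$.

As in DBJ, we assume $0<\epsilon<2R$, since otherwise no data are needed. Throughout, $L=\log(1/\delta)$.

## 4. Lower bound and a matching policy

### 4.1. Lower bound

For $m,x\in\mathcal I^2$, $w\in[0,1]$ and $E\subset\mathbb R$, let

$$D_w(m,x)=w\,d(m_A,x_A)+(1-w)\,d(m_B,x_B),\qquad T(m,w,E)=\inf_{x:\,g(x)\in E}D_w(m,x).$$

Here $\inf\emptyset=\infty$, and we write $T(m,w,z)$ when $E=\{z\}$. With $J$ ranging over the intervals $[z,z+\epsilon]$ that contain $g(m)$, define

$$\ell(m,w)=\sup_J T(m,w,J^c),\qquad \ell^*=\sup_{w\in[0,1]}\ell(\mu,w). \tag{2}$$

This is the max-min problem of DBJ. Their second form of it is

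$$T(m,w,J^c)=\min\{T(m,w,z),\,T(m,w,z+\epsilon)\}. \tag{3}$$

To see (3), take $x$ with $g(x)\notin J$ and slide it along the segment towards $m$ until $g(x)$ is an endpoint of $J$. This does not increase $D_w$. Conversely, any $x$ with $g(x)$ at an endpoint is a limit of points with $g\notin J$.

For $0<w<1$, the sublevel sets of $D_w(m,\cdot)$ are compact, so a finite $T(m,w,z)$ is attained. Sliding a minimizer towards $m$ then shows that $T(m,w,z)$, where finite, increases strictly as $z$ moves away from $g(m)$.

Call a pair of environments $(x,y)$ *separated* if $g(y)-g(x)>\epsilon$. Such pairs exist because $\epsilon<2R$.

**Lemma 4.1. (Two-point formula)** *The supremum over $J$ in (2) is attained, and*

$$\ell(m,w)=\inf_{(x,y)\text{ separated}}\max\{D_w(m,x),\,D_w(m,y)\}. \tag{4}$$

**Lemma 4.2.** *For fixed $E$, the function $T(\cdot,\cdot,E)$ is continuous or identically infinite on $\mathcal I^2\times(0,1)$. The function $\ell$ is finite and upper semicontinuous on $\mathcal I^2\times[0,1]$, and it is continuous and positive on $\mathcal I^2\times(0,1)$.*

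In particular, problem (2) has a solution and $0<\ell^*<\infty$. We can now state the lower bound, which does not assume stability.

**Theorem 4.3. (Lower bound; DBJ Theorem 4.2)** *Any policies with the $(\epsilon,\delta)$-coverage guarantee satisfy*

$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\ge\frac1{\ell^*}.$$

### 4.2. Asymptotic optimality of $\mathfrak P_1$

The two policies of DBJ differ only in their *target*, a measurable map $\omega:\mathcal I^2\to[0,1]$. We analyze them together. Put $\omega_A=\omega$ and $\omega_B=1-\omega$, and use the value $1/2$ when a sample mean is an endpoint of $\mathcal I$. The threshold is

$$\beta(n,\delta)=\log(c_1n^\alpha/\delta)>0,\qquad\alpha>1,$$

where $c_1>0$ is a constant or, more generally, satisfies $\log c_1=o(L)$. After one sample from each treatment, the policy proceeds as follows for $n\ge2$.

1. **Assignment rule:** If $N_k(n)<\sqrt n-1$ for some $k$, set $U_{n+1}=k$. (At most one $k$ qualifies, since $n/2>\sqrt n-1$.) Otherwise choose $k$ maximizing $n\,\omega_k(\hat\mu(n))-N_k(n)$.

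2. **Estimation rule:** Form the interval
$$C_n=\{g(x):\ nD_{w_n}(\hat\mu(n),x)\le\beta(n,\delta)\}.$$
For $\hat\mu(n)\in\mathcal I^2$, its endpoints are the two solutions of $T(\hat\mu(n),w_n,z)=\beta(n,\delta)/n$, which is how DBJ define it.

3. **Stopping rule:** Stop once $C_n$ has width at most $\epsilon$.

**Theorem 4.4. (Sample size of a tracking policy)** *Suppose that $\omega$ is continuous at $\mu$ and that $w=\omega(\mu)\in(0,1)$. Then $\mathbb E_\mu[\tau_\delta]<\infty$ for every $\delta$, the policy is stable, and*

$$\lim_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}=\frac1{\ell(\mu,w)}\ \text{ almost surely},\qquad \lim_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}=\frac1{\ell(\mu,w)}.$$

The policy $\mathfrak P_1$ takes as its target a maximizer $w^*(m)$ of $\ell(m,\cdot)$. DBJ assume that (3) is strictly quasi-concave in $(w,z)$. We need only the following consequence.

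**Assumption 4.5.** The function $\ell(\mu,\cdot)$ has a unique maximizer.

**Theorem 4.6. (Optimality of $\mathfrak P_1$; DBJ Theorem 4.7)** *Let $\epsilon<R$ and let Assumption 4.5 hold. Then $\mathfrak P_1$ stops almost surely and is stable. As $\delta\to0$, both $\tau_\delta/\log(1/\delta)$ (almost surely) and $\mathbb E_\mu[\tau_\delta]/\log(1/\delta)$ converge to $1/\ell^*$.*

It remains to choose $c_1$ so that the intervals are valid.

**Proposition 4.7. (Coverage)** *Let $u=\log(e/\delta)$ and define $c_1$ by*

$$\log(c_1/\delta)=e^{2/u}\log\big((7u)^4/\delta\big),$$

*so that $\log c_1=4\log u+O(1)=o(L)$. Then, for every target and every $\mu$,*

$$\mathbb P_\mu(\Delta\in C_n\text{ for all }n\ge2)\ge1-\delta.$$

*In particular, the policy has the $(\epsilon,\delta)$-coverage guarantee.*

*Remark 4.8.* Relying on Proposition 12 of Garivier & Kaufmann (2016), DBJ state coverage with $c_1$ depending only on $\alpha$ (their Theorem 4.4(b)). This cannot hold for every regular family. Appendix D gives one in which the policy above fails to cover for every constant $c_1$ and every $\epsilon$, once $\delta$ is small.

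## 5. The lower bound for small $\epsilon$

Write $\sigma_k=\sigma(\mu_k)$, $S=\sigma_A+\sigma_B$ and $\overline w=\sigma_A/S$. Place the interval at $J=[\Delta-a\epsilon,\ \Delta+(1-a)\epsilon]$. Appendix B shows that, uniformly over $a,w\in[0,1]$,

$$T(\mu,w,J^c)=(1+O(\epsilon))\,\frac{\epsilon^2}{8S^2}\cdot\big(1-|2a-1|\big)^2\cdot\frac{w(1-w)}{w(1-w)+(w-\overline w)^2}. \tag{5}$$

The last two factors measure the loss from an off-centre interval and from a departure from Neyman's allocation. The next theorem can be read off from them.

**Theorem 5.1. (Neyman limit; DBJ Theorem 5.3)** *Problem (2) has a solution $(w^*,[\Delta_L^*,\Delta_L^*+\epsilon])$. For any choice of solutions, as $\epsilon\to0$,*

$$\frac{\ell^*}{\epsilon^2}\to\frac1{8S^2},\qquad \frac{\Delta-\Delta_L^*}{\epsilon}\to\frac12,\qquad w^*\to\overline w.$$

*Moreover, $\ell(\mu,\overline w)/\epsilon^2\to1/(8S^2)$.*

## 6. Asymptotic optimality of the efficient policy $\mathfrak P_2$

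The policy $\mathfrak P_2$ uses the explicit target $\omega(m)=\sigma(m_A)/(\sigma(m_A)+\sigma(m_B))$. Its coverage is given by Proposition 4.7, and it does not require Assumption 4.5.

**Theorem 6.1. (Optimality of $\mathfrak P_2$; DBJ Theorem 6.1)** *For every $\epsilon<2R$, the policy $\mathfrak P_2$ stops almost surely, is stable, and satisfies $\mathbb E_\mu[\tau_\delta]/\log(1/\delta)\to1/\ell(\mu,\overline w)$. Further,*

$$\lim_{\epsilon\to0}\lim_{\delta\to0}\frac{\epsilon^2\,\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}=\lim_{\epsilon\to0}\frac{\epsilon^2}{\ell^*}=8(\sigma_A+\sigma_B)^2.$$

Display (9) of DBJ prints the reciprocal of the last constant. The value above agrees with their display (7).

## 7. Limitations and future directions

We have not treated the second-order expansion of $w^*$ in Theorem 5.4 of DBJ, or the extension to bounded nonparametric outcomes in their appendix. Like theirs, our analysis of $\mathfrak P_1$ needs a unique optimal fraction. It would be useful to know whether Assumption 4.5 always holds. The proof of Lemma 4.1 uses only that $g$ is real-valued, so it may also shorten the analysis of other scalar estimands.

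## A. Proofs of results in Section 4

### A.1. Proofs of results in Section 4.1

**Proof of Lemma 4.1:** For $r>0$, let $G_r=\{g(x):D_w(m,x)<r\}$, which contains $g(m)$. An interval $J$ has $T(m,w,J^c)\ge r$ if and only if $G_r\subset J$. Such a $J$ exists if and only if $G_r$ has diameter at most $\epsilon$. This in turn says that the right side of (4) is at least $r$. Since $r>0$ is arbitrary, both claims follow. □

**Proof of Lemma 4.2:** By (1), for fixed $x$ the quantity

$$D_w(m,x)-w\,b^*(m_A)-(1-w)\,b^*(m_B)$$

is affine in $v=(w,\ wm_A,\ (1-w)m_B)$. As $(m,w)$ ranges over $\mathcal I^2\times(0,1)$, the vector $v$ ranges over an open convex set. The infimum over a fixed nonempty set of $x$ is concave in $v$, and it is finite because $D_w\ge0$. It is therefore continuous, which proves the claim about $T$.

The supremum in (2) may be taken over all closed intervals of length $\epsilon$, since those that miss $g(m)$ contribute $0$. So $\ell$ is lower semicontinuous on $\mathcal I^2\times(0,1)$. By (4), it is finite and upper semicontinuous on $\mathcal I^2\times[0,1]$. Finally, for $0<w<1$ the set $G_r$ shrinks to $\{g(m)\}$ as $r\downarrow0$, so $\ell(m,w)>0$. □

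**Proof of Theorem 4.3:** Fix $r>\ell^*$ and $\eta\in(0,1/2)$, and put $t=\lfloor(1-2\eta)L/r\rfloor$. By (4), each $w\in[0,1]$ has a separated pair whose two members satisfy $D_w(\mu,\cdot)<r$. The same pair serves all nearby $w$. By compactness, one finite set $F\subset\mathcal I^2$, independent of $\delta$, contains such a pair for every $w$.

The interval $C_\tau$ misses the ATE of at least one member of the pair for $w_\tau$. Hence $\{\tau\le t\}$ is covered by the events

$$\mathcal E_x=\{\tau\le t,\ \ g(x)\notin C_\tau,\ \ D_{w_\tau}(\mu,x)<r\},\qquad x\in F.$$

Fix $x\in F$. The log-likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_x$ at time $n$ is $nD_{w_n}(\mu,x)+V_n$, where

$$V_n=\sum_{s\le n}\big(\theta(\mu_{U_s})-\theta(x_{U_s})\big)(X_s-\mu_{U_s}).$$

Under $\mathbb P_\mu$, this is a martingale whose increments have bounded variance, so $\mathbb E_\mu[V_{\tau\wedge t}^2]=O(L)$. On $\mathcal E_x\cap\{V_{\tau\wedge t}\le\eta L\}$, the log-likelihood ratio at time $\tau$ is at most $(1-\eta)L$. Coverage gives $\mathbb P_x(\mathcal E_x)\le\delta$. By a change of measure and Chebyshev's inequality,

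$$\mathbb P_\mu(\mathcal E_x)\le e^{(1-\eta)L}\,\mathbb P_x(\mathcal E_x)+\mathbb P_\mu(V_{\tau\wedge t}>\eta L)\le\delta^\eta+O(1/L).$$

Summing over $F$ gives $\mathbb P_\mu(\tau\le t)\to0$. Thus $\liminf\mathbb E_\mu[\tau]/L\ge(1-2\eta)/r$. Let $\eta\downarrow0$ and $r\downarrow\ell^*$. □

### A.2. Proofs of results in Section 4.2

We let the assignment rule run forever, so that one trajectory serves all $\delta$. We use the maximal form of Chernoff's bound: for real $s\ge1$ and $m\in\mathcal I$ with $m>\mu_k$,

$$\mathbb P_\mu(\bar X_{k,i}\ge m\text{ for some }i\ge s)\le e^{-s\,d(m,\mu_k)}, \tag{6}$$

and symmetrically for $m<\mu_k$. Indeed, on this event the likelihood ratio of mean $m$ to mean $\mu_k$ reaches $e^{s\,d(m,\mu_k)}$. By Ville's inequality, a nonnegative martingale of mean one reaches a level $c$ with probability at most $1/c$.

**Lemma A.1.** *Under the hypotheses of Theorem 4.4, for each $\eta\in(0,1)$ there is an integrable random time $M\ge2$, independent of $\delta$, such that $\|\hat\mu(n)-\mu\|_\infty\le\eta$ and $|w_n-w|\le\eta$ for all $n\ge M$.*

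**Proof of Lemma A.1:** Choose $\zeta\in(0,\eta]$ so that the box $\|m-\mu\|_\infty\le\zeta$ lies in $\mathcal I^2$ and $|\omega-w|\le\eta/2$ on it. Let $K\ge1$ be the least integer such that $|\bar X_{k,i}-\mu_k|\le\zeta$ for both $k$ and all $i\ge K$. By (6), $K$ has a geometric tail, so $n_0=(K+2)^2$ is integrable.

A count below $\sqrt n-1$ is increased at once, so $N_k(n)\ge\sqrt n-2$ by induction. Hence $\hat\mu(s)$ is in the box for all $s\ge n_0$.

The two quantities $s\,\omega_k(\hat\mu(s))-N_k(s)$ sum to zero, so the larger is nonnegative. Thus if $U_{s+1}=k$ with $s\ge n_0$, then either $N_k(s)<\sqrt s$ or $N_k(s)\le s(\omega_k(\mu)+\eta/2)$. Considering the last assignment of $k$ up to time $n$, we get

$$N_k(n)\le n\big(\omega_k(\mu)+\eta/2\big)+\sqrt n+n_0.$$

Applied to both treatments, this gives $|w_n-w|\le\eta/2+n^{-1/2}+n_0/n$. Take $M=\lceil16/\eta^2+4n_0/\eta\rceil$. □

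**Proof of Theorem 4.4:** Write $\ell=\ell(\mu,w)$. Let $\ell_n<\infty$ be the right side of (4) at $(\hat\mu(n),w_n)$. The width $|C_n|$ exceeds $\epsilon$ exactly when both members of some separated pair satisfy $D_{w_n}(\hat\mu(n),\cdot)\le\beta(n,\delta)/n$. Therefore

$$n\ell_n>\beta(n,\delta)\ \Longrightarrow\ |C_n|\le\epsilon\ \Longrightarrow\ n\ell_n\ge\beta(n,\delta). \tag{7}$$

*Upper bound.* Fix $0<r<\ell$. By Lemmas 4.2 and A.1, there is an integrable $M$, independent of $\delta$, with $\ell_n>r$ for all $n\ge M$. Let $n_\delta$ be the least positive integer such that $\beta(n,\delta)\le rn$ for all $n\ge n_\delta$. Then $n_\delta\sim L/r$, and (7) gives

$$\tau\le M+n_\delta.$$

So $\tau$ is integrable. Letting $\delta\to0$ and then $r\uparrow\ell$ gives $\limsup\tau/L\le1/\ell$ almost surely and $\limsup\mathbb E_\mu[\tau]/L\le1/\ell$.

*Lower bound.* By the same lemmas, almost surely $\ell_n\to\ell$, so $(\ell_n)$ is bounded. By (7), $\tau\ell_\tau\ge(1+o(1))L$. Hence $\tau\to\infty$, then $\ell_\tau\to\ell$, and so $\liminf\tau/L\ge1/\ell$. Fatou's lemma gives the same bound in expectation.

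*Stability.* We now know that $\beta(\tau,\delta)/\tau\to\ell$ and $(\hat\mu(\tau),w_\tau)\to(\mu,w)$ almost surely. By Lemma 4.2, a fixed $z$ is eventually inside $C_\tau$ if $T(\mu,w,z)<\ell$, and eventually outside if $T(\mu,w,z)>\ell$. By strict monotonicity, equality holds for at most one $z$ on each side of $\Delta$. So the endpoints of $C_\tau$ converge to those of the bounded deterministic interval $\{z:T(\mu,w,z)\le\ell\}$. □

**Proof of Theorem 4.6:** Since $\epsilon<R$, a separated pair can be formed by varying either coordinate of $\mu$ alone. By (4), $\ell(\mu,0)=\ell(\mu,1)=0$, so $w^*(\mu)\in(0,1)$.

Suppose that $m_j\to\mu$ and $w^*(m_j)\to w$. By Lemma 4.2,

$$\ell(\mu,w)\ge\limsup_j\ell(m_j,w^*(m_j))\ge\lim_j\ell(m_j,w^*(\mu))=\ell^*.$$

Uniqueness gives $w=w^*(\mu)$. As $[0,1]$ is compact, $w^*$ is continuous at $\mu$, and Theorem 4.4 applies. □

**Proof of Proposition 4.7:** Put $\lambda=e^{-1/u}$ and $\gamma=\log(c_1/\delta)$. For integers $j\ge0$, let

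$$Z_{k,j}=\lambda^{-j}\sup_{i\ge\lambda^{-j}}d(\bar X_{k,i},\mu_k).$$

Applying (6) on each side of $\mu_k$ gives $\mathbb P_\mu(Z_{k,j}>t)\le2e^{-t}$. Hence $\mathbb E_\mu[e^{\lambda Z_{k,j}}]\le1+2\lambda/(1-\lambda)\le3u$.

Suppose that $\Delta\notin C_n$. Then $nD_{w_n}(\hat\mu(n),\mu)>\gamma+\log n$. With $i=\lfloor u\log N_A(n)\rfloor$ and $j=\lfloor u\log N_B(n)\rfloor$, this implies

$$Z_{A,i}+Z_{B,j}>\lambda\Big(\gamma+\frac{i+j}{2u}\Big).$$

For fixed $i,j$, the two variables on the left are independent. By the exponential Markov inequality with parameter $\lambda$, the probability that this holds for some $i,j$ is at most

$$9u^2e^{-\lambda^2\gamma}\Big(\sum_{j\ge0}e^{-\lambda^2j/(2u)}\Big)^2\le9u^2(1+2e^2u)^2\,\frac{\delta}{(7u)^4}\le\delta.\qquad\square$$

## B. Proofs of results in Section 5

**Proof of Theorem 5.1:** A solution exists by Lemmas 4.1 and 4.2.

Take $\epsilon$ so small that $[\mu_k-\epsilon,\mu_k+\epsilon]\subset\mathcal I$ for both $k$, and let $|z-\Delta|\le\epsilon$. Every $x$ with $g(x)=z$ has the form $\mu+(z-\Delta)(t,\,t-1)$ for some real $t$. Replacing $t$ by the nearest point of $[0,1]$ moves both coordinates towards $\mu$. So we may restrict to $t\in[0,1]$ in computing $T(\mu,w,z)$.

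By (1), $d(\mu_k,\mu_k+h)=(1+O(\epsilon))\,h^2/(2\sigma_k^2)$ uniformly for $|h|\le\epsilon$. A uniform relative error is preserved by nonnegative combinations and by minima. Thus, uniformly in $w\in[0,1]$ and $z$,

$$\begin{aligned}T(\mu,w,z)&=(1+O(\epsilon))\,\frac{(z-\Delta)^2}{2}\min_{0\le t\le1}\Big\{\frac{wt^2}{\sigma_A^2}+\frac{(1-w)(1-t)^2}{\sigma_B^2}\Big\}\\&=(1+O(\epsilon))\,\frac{(z-\Delta)^2}{2}\cdot\frac{w(1-w)}{(1-w)\sigma_A^2+w\sigma_B^2}.\end{aligned}$$

The last denominator equals $S^2[w(1-w)+(w-\overline w)^2]$. The endpoint of $J$ nearer to $\Delta$ is at distance $\epsilon(1-|2a-1|)/2$. Together with (3), this proves (5).

The last two factors in (5) lie in $[0,1]$, and both equal $1$ at $(a,w)=(1/2,\overline w)$. Hence $\ell^*$ and $\ell(\mu,\overline w)$ are both $(1+O(\epsilon))\,\epsilon^2/(8S^2)$, and at any maximizer both factors tend to $1$. For the first factor, this forces $a\to1/2$. The second is at most $1/(1+4(w-\overline w)^2)$, which forces $w^*\to\overline w$. □

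## C. Proofs of results in Section 6

**Proof of Theorem 6.1:** The target of $\mathfrak P_2$ is continuous and equals $\overline w\in(0,1)$ at $\mu$. Apply Theorem 4.4 and then Theorem 5.1. □

## D. Discussion of Remark 4.8

Fix $\alpha>1$, a constant $c_1>0$ and $\epsilon>0$, and write $\beta=\beta(2,\delta)$. We first find a family in which $C_2$ misses $\Delta$ too often. We then build a single family containing arbitrarily small near-copies of it, so that the policy also stops at $n=2$.

**Step 1.** Let $b_0(t)=\log\int_0^1e^{ty}\,dy$, and let both treatments be uniform on $[0,1]$, so that $\Delta=0$. Given the first outcomes $Y_A,Y_B$, put $f(t_A,t_B)=\sum_k[b_0(t_k)-t_kY_k]$. By (1),

$$C_2=\{b_0'(t_A)-b_0'(t_B):\ f(t_A,t_B)\le\min f+\beta\}. \tag{8}$$

This compact interval misses $0$ exactly when

$$b_0^*(Y_A)+b_0^*(Y_B)-2b_0^*\big((Y_A+Y_B)/2\big)>\beta. \tag{9}$$

Taking $t=-1/y$ in the definition of the conjugate gives $b_0^*(1-y)=b_0^*(y)\ge-1-\log y$. On the event $Y_B<1/2<Y_A$, which has probability $1/4$, the midpoint of the outcomes lies in $(1/4,3/4)$. There the left side of (9) is at least

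$$-\log(2Y_B)-\log(2(1-Y_A))-\kappa$$

for an absolute constant $\kappa>0$. Conditionally on this event, the first two terms are independent standard exponentials. Hence

$$\mathbb P(0\notin C_2)\ge\tfrac14(1+\beta+\kappa)\,e^{-\beta-\kappa}.$$

Since $e^{-\beta}=\delta/(2^\alpha c_1)$, this exceeds $\delta$ for all small $\delta$. Fix such a $\delta$.

**Step 2.** Let $\xi(dx)=e^{\phi(x)}dx$ on $(0,1]$, where $\phi$ is continuous with slope $4^j$ on $[2^{-j},2^{1-j}]$ for each $j\ge1$. This finite measure generates a regular family. Under the parameter $\theta=-4^j+2^jt$, the rescaled outcome $Y=2^jX-1$ has density proportional to $e^{ty}\rho_j(y)$, where

$$\rho_j=1\text{ on }[0,1],\qquad \rho_j(y)\le\exp\big(-2^{j-1}\operatorname{dist}(y,[0,1])\big).$$

By dominated convergence, $b_j(t)=\log\int e^{ty}\rho_j(y)\,dy$ tends to $b_0(t)$. By convexity, both $b_j$ and $b_j'$ converge locally uniformly.

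Give both treatments the parameter $-4^j$, so again $\Delta=0$. Rescaling leaves divergences unchanged, so $2^jC_2$ is given by (8) with $b_j$ in place of $b_0$. Fix $(Y_A,Y_B)\in(0,1)^2$. The corresponding convex functions $f_j$ converge locally uniformly to $f$, which has compact sublevel sets. Hence $2^jC_2$ eventually lies in any given neighbourhood of the interval from Step 1.

Whenever (9) holds, it follows that for large $j$ the interval $C_2$ misses $0$ and has width at most $3\cdot2^{-j}\le\epsilon$. The policy then stops at $n=2$ with a wrong interval. The density of $(Y_A,Y_B)$ on $(0,1)^2$ tends to $1$. By Fatou's lemma and Step 1, the error probability exceeds $\delta$ for all large $j$. □
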